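# Understanding the Mismatch Bound for Fixed-Point Classifiers Through One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Choosing the word lengths of a fixed-point classifier requires knowing how often quantization changes a decision. Sakr, Patil, Zhang, Kim and Shanbhag bounded this mismatch probability for the support vector machine (SVM). Their proof passes to a two-sided tail, conditions on the input, applies Chebyshev's inequality, and integrates. This note obtains the same bound, with the same constant, by taking a single expectation of an inequality between real numbers. Every unwanted term is odd in the noise and averages to zero. The passage from mismatch to classification error also reduces to one line. Finally, we examine the product of noise terms that the original analysis discards. If it is retained, the bound can fail, but it survives unchanged under an explicit condition on the input precision.

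## 1 Introduction

Classifiers on embedded hardware save energy by storing data and weights with few bits. Each bit removed adds quantization noise, and enough noise changes the predicted label. A formula for the frequency of such changes lets a designer select precisions without simulating every candidate.

Sakr et al. [1] supplied such a formula for the SVM. We regard their Probabilistic Bound [1, Theorem 3.2] as the main theorem of that paper, since it is the result that ties precision to classification accuracy. The analysis was later extended to general margin hyperplane classifiers [2] and to deep networks [3], and mismatch probability became a design criterion for fixed-point training [4]. We know of no proof of the SVM bound simpler than the one in [1, Section 6.2]. Having dropped the product of the weight noise and the input noise, that proof takes four steps:

1. It equates the mismatch probability with half of a two-sided tail probability. This requires conditional symmetry of the output noise and the absence of ties.
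2. It conditions on the input, using the law of total probability.
3. It computes the conditional variance and invokes Chebyshev's inequality.
4. It integrates the conditional bounds.

Two questions arise. Can the bound be reached without these intermediate probabilities? Does it still hold when the dropped product is restored?

### 1.1 Contributions

Let $R$ be the fraction of the classifier's score that the noise removes. A decision can change only if $R\ge 1$, so

$$2\cdot\mathbf 1\{\text{mismatch}\}\le R^2+R|R|. \tag{1}$$

The expectation of (1) is the Probabilistic Bound. The proof needs no tail identity, no conditioning, no separate argument for ties, and no cited inequality.

The original proof is already short, so the saving is modest in absolute terms, and both proofs are second-moment arguments. Dominating an indicator by a square is Chebyshev's own device, and the gain of a factor of two under symmetry is classical [5, eq. (1.2) and Theorem 3.1]. The simplification comes from dividing by the score first and building the factor of two into the dominating function. The data and the noise can then be averaged together.

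We also replace the eight-line derivation of the error bound [1, Theorem 3.3] by one line. In a separate result, which the main proof does not use, we answer the question about the dropped product.

Section 2 fixes the model and Section 3 states the results. Section 4 tests the hypotheses on examples, and Section 5 concludes. All proofs of theorems are in Section 6.

## 2 Background

### 2.1 Support Vector Machine (SVM)

Fix weights $\mathbf w\in\mathbb R^N$ and a bias $b$. A random input $\mathbf X$ with true label $Y\in\{\pm1\}$ receives the score and floating-point label

$$S=\mathbf w^T\mathbf X+b,\qquad \hat Y_{fl}=\operatorname{sign}(S),$$

where $\operatorname{sign}(0)=1$. The distribution of $\mathbf X$ is arbitrary. It enters the bounds through

$$E_1=\mathbb E\left[\frac1{S^2}\right],\qquad E_2=\mathbb E\left[\frac{\|\mathbf X\|^2+1}{S^2}\right].$$

The mismatch bounds below are trivial when $E_2=\infty$, so we assume $E_2<\infty$. Then $S\ne0$ almost surely, and $E_1\le E_2$.

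### 2.2 Quantization Noise Model

With $B_X$ bits for inputs and $B_F$ bits for coefficients, the step sizes are $\Delta_x=2^{-(B_X-1)}$ and $\Delta_f=2^{-(B_F-1)}$. As in [1], quantization adds noise $\mathbf q=(\mathbf q_x,\mathbf q_w,q_b)$ to $(\mathbf X,\mathbf w,b)$. Each entry $q_j$ is uniform on $[-\Delta/2,\Delta/2]$, so $\mathbb E[q_j^2]=\Delta^2/12$. Here $\Delta=\Delta_x$ for entries of $\mathbf q_x$, and $\Delta=\Delta_f$ for the rest. The entries are independent of one another and of $\mathbf X$, an assumption implicit in the variance calculation of [1].

The quantized score is

$$(\mathbf w+\mathbf q_w)^T(\mathbf X+\mathbf q_x)+b+q_b=S+L+\mathbf q_w^T\mathbf q_x, \tag{2}$$

where

$$L=\mathbf w^T\mathbf q_x+\mathbf X^T\mathbf q_w+q_b .$$

The bound in [1] is proved with the cross term $\mathbf q_w^T\mathbf q_x$ omitted. Accordingly, we set

$$\hat Y_{fx}=\operatorname{sign}(S+L),\qquad M=\{\hat Y_{fx}\ne\hat Y_{fl}\},\qquad p_m=\Pr(M).$$

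We write $\tilde p_m$ for the mismatch probability when the whole of (2) is used.

## 3 Precision Analysis

### 3.1 Classification block analysis

We begin with the main result, which is Theorem 3.2 of [1].

**Theorem 3.1** (Probabilistic Bound).
*For all $B_X$, $B_F$, $\mathbf w$, $b$, and every distribution of $\mathbf X$,*

$$p_m\le\frac1{24}\left(\Delta_x^2\|\mathbf w\|^2E_1+\Delta_f^2E_2\right). \tag{3}$$

■

The proof, in Section 6.1, expands the square in (1) and averages. Solving (3) for $\Delta_x$ gives a precision assignment.

**Corollary 3.1.1.**
*Let $\mathbf w\neq\mathbf 0$, and let the target $p_t$ satisfy $24p_t>\Delta_f^2E_2$. Then $p_m\le p_t$ whenever*

$$B_X\ge1-\frac12\log_2\left(\frac{24p_t-\Delta_f^2E_2}{\|\mathbf w\|^2E_1}\right).$$

■

The corresponding formula in [1, Corollary 3.2.1] has no factor $\frac12$. For $B_X\ge1$ it is a more conservative condition.

To pass from mismatch to accuracy, let $p_e=\Pr\{\hat Y_{fx}\ne Y\}$ and $p_{fl}=\Pr\{\hat Y_{fl}=Y\}$. The next statement is Theorem 3.3 of [1].

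**Theorem 3.2** (Error Bound).
*The fixed-point error probability satisfies*

$$p_e\le1-|p_{fl}-p_m|=1+\min(p_{fl},p_m)-\max(p_{fl},p_m).$$

■

The original derivation uses inclusion-exclusion and Fréchet's inequality. The one in Section 6.2 averages an identity between indicators.

### 3.2 Cross term analysis

With the cross term restored, (3) is false in general, as Section 4.2 shows. The following result gives a range in which it remains true.

**Theorem 3.3** (Bound with the Cross Term).
*For the full score (2),*

$$\tilde p_m\le\frac1{24}\left(\Delta_x^2\|\mathbf w\|^2E_1+\frac89\,\Delta_f^2\Big(E_2+\frac{N\Delta_x^2}{12}E_1\Big)\right). \tag{4}$$

*Consequently, $\tilde p_m$ obeys (3) if $N\Delta_x^2E_1\le\frac32E_2$, and in particular if $N\Delta_x^2\le\frac32$.*

■

For example, $B_X=5$ covers every dimension $N\le384$, whatever the data. The proof, in Section 6.3, uses Gauss's inequality for unimodal distributions. That inequality has been applied before to sign errors in stochastic gradients; see, for example, [7].

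## 4 Worked Examples

### 4.1 The Role of Symmetry

The proof of Theorem 3.1 uses only the symmetry and the variance of each uniform entry. Under those weaker hypotheses, its constant is optimal. Take $\mathbf w=\mathbf X=\mathbf 0$ and $b=-\Delta_f/2$, so that the right side of (3) is $1/6$. Consider two laws for $q_b$, each with mean zero and variance $\Delta_f^2/12$.

- Let $q_b$ take each of the values $\pm\Delta_f/2$ with probability $1/6$, and vanish otherwise. Then $p_m=1/6$, and (3) is an equality.
- Let $q_b=\Delta_f/2$ with probability $1/4$, and $q_b=-\Delta_f/6$ otherwise. Then $p_m=1/4$, and (3) fails.

Thus means and variances alone cannot yield (3). These two laws are the classical extremal examples for the symmetric Chebyshev inequality and for Cantelli's inequality [5].

### 4.2 The Role of Dimension

Start from any instance in which the right side of (3) is below $1/2$. Append $k$ features that are identically zero, and give them zero weights. This changes neither side of (3).

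The full score (2), however, gains a sum $T_k$ of $k$ independent, identically distributed, symmetric products of positive variance. By the central limit theorem, $|T_k|\to\infty$ in probability, while the rest of the score does not depend on $k$. With probability tending to one, the decision is therefore $\operatorname{sign}(T_k)$, a fair coin independent of $S$. Hence $\tilde p_m\to1/2$, and $\tilde p_m$ violates (3) for large $k$.

This example concerns the additive noise model, since actual rounding would leave the zeros intact. Within that model, any proof of (3) must either omit the cross term or add a hypothesis.

## 5 Conclusion

The mismatch bound of [1] is the average of a single pointwise inequality, and the resulting error bound follows from a single pointwise identity. The omission of the cross term is a real assumption, but it can be lifted at no cost when $N\Delta_x^2\le3/2$. In that range, precisions chosen from (3) are valid for the full quantized score under the uniform noise model.

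## 6 Supplementary Section

### 6.1 Proof of Theorem 3.1

Put $R=-L/S=\sum_ja_jq_j$, where $\mathbf a=-(\mathbf w,\mathbf X,1)/S$. The fixed-point score is $S(1-R)$, so a mismatch forces $R\ge1$. The function $r^2+r|r|$ is nonnegative, and it is at least $2$ for $r\ge1$. Hence

$$2\cdot\mathbf 1_M\le R^2+R|R|=\sum_ja_j^2q_j^2+\sum_{i\ne j}a_ia_jq_iq_j+R|R|.$$

All terms are integrable because $E_2<\infty$. Negating $q_i$ negates $a_ia_jq_iq_j$ for $j\neq i$, and negating all of $\mathbf q$ negates $R|R|$. Neither operation changes the law of $(\mathbf X,\mathbf q)$, so these terms have mean zero. Taking expectations leaves

$$2p_m\le\sum_j\mathbb E[a_j^2]\,\mathbb E[q_j^2]=\frac{\Delta_x^2\|\mathbf w\|^2E_1+\Delta_f^2E_2}{12}.\qquad\blacksquare$$

### 6.2 Proof of Theorem 3.2

Let $C=\{\hat Y_{fl}=Y\}$. Labels are binary, so $\hat Y_{fx}=Y$ if and only if exactly one of $C$ and $M$ occurs. Therefore

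$$1-p_e=\mathbb E\,|\mathbf 1_C-\mathbf 1_M|\ge|p_{fl}-p_m|.\qquad\blacksquare$$

### 6.3 Proof of Theorem 3.3

We use Gauss's inequality in the following form (see [6, eq. (1)]). If $V$ has a density that is even and nonincreasing on $[0,\infty)$, then

$$\Pr\{V\ge t\}\le\frac{2\,\mathbb E[V^2]}{9t^2}\qquad\text{for all }t>0. \tag{5}$$

A sum of independent centered uniform variables has such a density, by induction. Indeed, convolving such a density $f$ with the uniform law on $[-h,h]$ gives an even, absolutely continuous density. Its derivative is $(f(s+h)-f(s-h))/(2h)$ almost everywhere, which is nonpositive for $s\ge0$ because $|s-h|\le s+h$.

The full score (2) equals $S(1-A-V)$, where

$$A=-\frac{\mathbf w^T\mathbf q_x}{S},\qquad V=-\frac{(\mathbf X+\mathbf q_x)^T\mathbf q_w+q_b}{S}.$$

A mismatch thus forces $V\ge1-A$. Condition on $(\mathbf X,\mathbf q_x)$. Then $A$ is a constant, and $V$ is a sum of independent centered uniform variables, with variance

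$$v=\frac{\Delta_f^2\left(\|\mathbf X+\mathbf q_x\|^2+1\right)}{12S^2}>0.$$

Let $p$ be the conditional mismatch probability, and let $A_+=\max(A,0)$. We claim that

$$p\le A_+^2+\frac49v. \tag{6}$$

This is immediate if $A\ge1$. Otherwise, set $t=1-A_+$, so that $0<t\le 1-A$ and a mismatch forces $V\ge t$. Symmetry gives $p\le1/2$, and (5) gives $pt^2\le2v/9$. Hence

$$p=p\,(A_++t)^2\le2pA_+^2+2pt^2\le A_+^2+\frac49v,$$

which proves (6).

Since $A$ is symmetric, and $\mathbf q_x$ is centered and independent of $\mathbf X$,

$$\mathbb E[A_+^2]=\frac12\mathbb E[A^2]=\frac{\Delta_x^2\|\mathbf w\|^2E_1}{24},\qquad \mathbb E[v]=\frac{\Delta_f^2}{12}\Big(E_2+\frac{N\Delta_x^2}{12}E_1\Big).$$

Averaging (6) now gives (4). If $N\Delta_x^2E_1\le\frac32E_2$, then $E_2+N\Delta_x^2E_1/12\le\frac98E_2$, so the right side of (4) is at most that of (3). The last assertion follows from $E_1\le E_2$. $\blacksquare$
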